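# Implicit Regularization in Hierarchical Tensor Factorization Can Create Exponential Rank from a Local Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical tensor factorization, a model of deep convolutional networks with product pooling, learns its local components incrementally. This has been interpreted as a bias towards low hierarchical tensor rank and locality, with exact rank minimization left open. We show that the outcome can be the opposite. Our ground truth has one interaction, between two neighboring inputs, and all its ranks are at most two. The measurements satisfy a restricted isometry property with arbitrarily small constant. Nevertheless, with probability arbitrarily close to one, gradient flow from vanishing random initialization converges to a solution of high rank at every non-root node of the mode tree. With $N$ inputs and pooling windows of size four, the long-range ranks reach $2^{\sqrt N}$. With larger windows, every rank attains nearly the largest possible exponent. On the same data, a shallow factorization recovers the ground truth.

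## 1 Introduction

In matrix sensing, small initialization can replace an explicit rank constraint. If the measurements have the restricted isometry property (RIP), gradient descent on an overparameterized matrix factorization approaches the low rank ground truth (Soltanolkotabi et al., 2023). For tensor factorization, Razin et al. (2021) proved a rank one result of a similar kind under technical conditions.

Razin et al. (2022) extended this line of work to hierarchical tensor factorization. They showed that its *local components* move slowly when small and quickly when large, and inferred a bias towards low hierarchical tensor rank. This rank measures the dependencies that the corresponding convolutional network models between input regions, so they interpreted the bias as one towards locality. They proposed proving exact rank minimization as future work.

We show that incremental learning can instead produce exponential rank, even with noiseless data, a well conditioned ground truth and nearly isometric measurements. In our example the ground truth has the least hierarchical rank among all solutions, so the fact that ranks are only partially ordered does not explain the failure. After leaving the origin, gradient flow activates one local component at a time, exactly as the incremental picture predicts. It does so exponentially many times, and never learns the single interaction present in the ground truth. The learned tensor is far from low rank: after normalization, its singular values are nearly uniform at every node.

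Section 2 presents the setting. Section 3 states the main result and constructs the example. Section 4 shows that a different mode tree restores recovery. Sections 5 and 6 discuss related work and limitations, and Appendix A contains the proofs.

## 2 Preliminaries: Hierarchical Tensor Factorization and Tensor Sensing

Let $P\ge3$, $L\ge2$ and $N=P^L$. The mode tree $\mathcal T$ is the perfect $P$-ary tree that groups adjacent modes. We identify each node with its set of modes. Leaves have level $0$ and the root $[N]$ has level $L$. We write $C(\nu)$ for the children of $\nu$ and $Pa(\nu)$ for its parent. All norms are Euclidean.

Each node holds a matrix $W^{(\nu)}\in\mathbb R^{R_\nu\times R_{Pa(\nu)}}$, where $R_\nu=D$ at leaves and the root matrix has one column. Rows and columns are numbered from $0$. The *features* $F_{\nu,r}$ of a leaf are the standard basis vectors. The remaining features and the *end tensor* $H(\theta)$ of the weights $\theta$ are given by
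$$
F_{\nu,r}=\bigotimes_{\mu\in C(\nu)}U_{\mu,r},\qquad U_{\nu,r'}=\sum_rW^{(\nu)}_{r,r'}F_{\nu,r},\qquad H(\theta)=U_{[N],0}.
$$
For interior $\nu$, the *local component* $(\nu,r)$ consists of $P+1$ vectors: row $r$ of $W^{(\nu)}$ and column $r$ of each child's matrix. The weights are *balanced* if, within each component, these vectors have equal norms.

Let $[\![X;\nu]\!]$ be the matricization of $X$ whose rows correspond to the modes in $\nu$. The *hierarchical tensor rank* of $X$ is the tuple of ranks of these matrices over non-root nodes. The factorization corresponds to a convolutional network with pooling windows of size $P$ that computes $\langle\bigotimes_nx^{(n)},H(\theta)\rangle$. The ranks of $H(\theta)$ are the separation ranks of this function (Cohen and Shashua, 2017; Razin et al., 2022).

A sensing problem consists of a ground truth $W^*$ and a linear map $\mathcal A$. Its loss is $\mathcal L(X)=\frac12\|\mathcal A(X-W^*)\|^2$, and a *solution* is a tensor of zero loss. We study gradient flow on $\phi=\mathcal L\circ H$:
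$$
\dot\theta=-\nabla\phi(\theta),\qquad\theta(0)=\alpha\Theta .
$$
Here $\Theta$ is random with a density, for example standard Gaussian, and $\alpha\to0$. We do not assume that $\Theta$ is balanced.

## 3 Analysis: Incremental Learning of Exponential Rank

### 3.1 Informal Overview

Two properties of the hierarchy drive the example. First, once a rank one tensor has been learned, a term needing one new local component appears in time of order $\alpha^{1-P}$. An interaction between different pooling windows may need several new components at once. It is then invisible on this time scale, even if it dominates the residual.

Second, a node that has learned a sum $B_0+B_1$ with two components can also supply the difference $B_0-B_1$ to its parent. Each level can therefore prepare many terms that the next level learns with a single component.

We let the unlearned interaction leak, through a small imperfection in the measurements, into a sequence of such terms. An error-correcting code keeps the terms from interfering with each other, while their number is raised to roughly the power $P-2$ at every level. The final terms, at the root, fit the data exactly.

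### 3.2 Main Result

Let $q\ge P$ be a prime power. For $0\le\ell<L$ set
$$
q_\ell=q^{(P-2)^\ell},\qquad m_\ell=2^{L-1-\ell}q_\ell,\qquad m=m_{L-1},\qquad D=m_0+2 .
$$
Name two standard basis vectors $e_0$ and $e_*$. Let $E=e_0^{\otimes N}$, and obtain $E_*$ from $E$ by placing $e_*$ in modes $P$ and $P+1$. The ground truth is
$$
W^*=E+\tfrac12E_* .
$$
On inputs whose coordinate $0$ equals one, it computes $1+\frac12x^{(P)}_*x^{(P+1)}_*$. Its rank is two at these two leaves and their parents, and one at every other node.

**Theorem 1.** *Fix widths $R_\nu\ge2m_\ell+1$ at levels $1\le\ell<L$ and $R_{[N]}\ge m+1$. Fix a distribution of $\Theta$ with a density, and $\delta,\varepsilon\in(0,1)$. There is a map $\mathcal A$, consisting of $D^N-1$ measurements, with the following properties.*

1. ***Restricted isometry.*** *If $\operatorname{rank}[\![X;\nu]\!]\le\delta m_\ell/2$ at even one node $\nu$, of level $\ell<L$, then*
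$$(1-\delta)\|X\|^2\le\|\mathcal AX\|^2\le(1+\delta)\|X\|^2 .$$
2. ***The ground truth has least rank.*** *Every solution other than $W^*$ has rank at least $m_\ell$ at every node of level $\ell<L$.*
3. ***Gradient flow selects high rank.*** *There is a deterministic solution $T$ with $\|T-W^*\|\ge1/\varepsilon$ for which the following holds with probability at least $1-\varepsilon$. Gradient flow converges to zero loss for all sufficiently small $\alpha$, and*
$$\lim_{\alpha\to0}\lim_{t\to\infty}H(\theta(t))=T .$$
4. ***The high rank is robust.*** *$T/\|T\|$ is within $\varepsilon$ of a unit tensor whose matricization at each node of level $\ell<L$ has exactly $m_\ell$ nonzero singular values, all equal.*

*Proof sketch (proof in Appendix A.4).* We identify all the saddles visited as $\alpha\to0$. Consecutive saddles are joined by orbits in explicit invariant subspaces. The rescaled inactive weights retain a density after each transition, which excludes ties and stalling. Choosing the leaked terms successively smaller fixes the order in which nodes are trained. ∎

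For $P=q=4$, the inputs have dimension $2\sqrt N+2$. The learned rank is at least $4^{\sqrt{|\nu|}}$ at every non-root node, and at least $2^{\sqrt N}$ at the children of the root. The RIP covers every tensor whose hierarchical ranks are at most $\delta2^{\sqrt N-1}$.

In general, no tensor has rank above $D^{|\nu|}$ at $\nu$, and
$$
\frac{\log m_\ell}{\log D^{|\nu|}}\ \ge\ \Big(1-\frac2P\Big)^{\ell}\frac{\log q}{\log D}.
$$
At any fixed depth the right side tends to one as $P\to\infty$. Thus, for any $\gamma>0$, the learned ranks can exceed $D^{(1-\gamma)|\nu|}$ at all non-root nodes simultaneously.

### 3.3 The Measurements

**Symbols and words.** We attach unit tensors to each node. The *symbols* of a leaf are the $m_0$ remaining standard basis vectors. We denote them by $A_{\omega,\beta}$, where $\omega\in\mathbb F_q$ and $\beta=(\beta_1,\dots,\beta_{L-1})$ is a string of bits.

For $1\le\ell<L$, take the Reed–Solomon code that evaluates polynomials of degree less than $P-2$ at $P$ distinct points of $\mathbb F_{q_{\ell-1}}$. It has $q_\ell$ codewords and distance three, and each coordinate is uniformly distributed over the code. For a codeword $\omega$, the *words* and *symbols* at a node of level $\ell$ are
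$$
B_{\omega,\beta}=\bigotimes_{i=1}^PA_{\omega_i,\beta},\qquad A_{\omega,\beta'}=\frac{B_{\omega,0\beta'}-B_{\omega,1\beta'}}{\sqrt2}.
$$
Here $\beta=(\beta_\ell,\dots,\beta_{L-1})$, $\beta'=(\beta_{\ell+1},\dots,\beta_{L-1})$, and the factors of a word are symbols of the children. To continue to the next level, identify the code with $\mathbb F_{q_\ell}$ by any bijection. The words of the root are the $m$ tensors $A^{\otimes P}$, with $A$ a symbol of level $L-1$.

Distinct words at a node have orthogonal factors in at least three positions. In particular, the symbols at a node are orthonormal.

**Batches.** At a non-root node, a *batch* is the set of words sharing a codeword. The root's words form a single batch. Distinct words in a batch have orthogonal factors in every position.

Number the batches $1,\dots,J$ so that those of each node are consecutive and follow those of its children. Give batch $j$ a coefficient $\eta_j\ge0$. Write $\eta_B$ for the coefficient of the batch containing $B$, and $\kappa=\eta_J$ for that of the root.

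**The map.** Set $\Psi_\nu=e_0$ at leaves, and at other non-root nodes set
$$
\Psi_\nu=\bigotimes_{\mu\in C(\nu)}\Psi_\mu+\sum_{B\text{ at }\nu}\eta_BB .
$$
Define
$$
\Psi=\bigotimes_{\mu\in C([N])}\Psi_\mu,\qquad S=\Psi-E,\qquad Z=\frac1{\sqrt m}\sum_{B\text{ at }[N]}B .
$$
For $\nu$ of level $1\le\ell<L$, let $\sigma_\nu$ flip bit $\ell$ in every mode of $\nu$, fixing $e_0$ and $e_*$. It fixes $\Psi_\nu$ and negates the symbols at $\nu$, so $\Psi_\nu$ is orthogonal to them. Consequently $E,E_*,S,Z$ are mutually orthogonal.

For $X=X_0+aZ+bE_*$ with $X_0\perp Z,E_*$, define
$$
\mathcal AX=X_0+2bS+(\kappa a+b)Z. \tag{1}
$$
When $\kappa>0$, the range of $\mathcal A$ is $E_*^\perp$. The solutions then form the line through $W^*$ and
$$
T=\Psi+\frac{Z}{2\kappa}.
$$

**Lemma 1.** *If all $\eta_j$ are positive and sufficiently small, then items 1, 2 and 4 of Theorem 1 hold, and $\|T-W^*\|\ge1/\varepsilon$.*

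*Proof.* See Appendix A.3. ∎

## 4 A Different Mode Tree Restores Recovery

The data in Theorem 1 are easy for other factorizations. At a child of the root, the matricization of $W^*$ has rank and condition number at most two. For small $\delta$ and large $m$, the resulting matrix problem meets the RIP assumption of Soltanolkotabi et al. (2023). Recovery is also possible within the hierarchical family.

**Proposition 1.** *Fix a second mode tree in which all interior nodes have the same number of children, at least three, and modes $P$ and $P+1$ are siblings. Give it widths at least two and an initialization with a density. The map in Theorem 1 can be chosen so that, with probability at least $1-\varepsilon$, this second factorization satisfies $\lim_{\alpha\to0}\lim_{t\to\infty}H(\theta(t))=W^*$.*

*Proof sketch (proof in Appendix A.5).* The interaction now needs only one local component. It is learned before any of the weak terms, and then the loss is zero. ∎

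The proposition covers the shallow tree, whose root has $N$ children. It also covers the original architecture with inputs $1$ and $P+1$ exchanged. Exchanging two inputs can thus change the outcome from exponential rank to exact recovery.

## 5 Related Work

The closest work is Razin et al. (2022), whose model and conservation law we use. Our example is consistent with their theorems. It limits the program of their Section 4.3: a rank minimization theorem needs assumptions beyond RIP, good conditioning and vanishing random initialization. In matrix sensing, Zhang et al. (2018) showed that exactly parameterized local search can fail under RIP with a large constant. Here the constant is arbitrarily small and optimization reaches a global minimum.

Greedy and saddle-to-saddle descriptions of small initialization appear in Li et al. (2021) and Jacot et al. (2021). Kumar and Haupt (2024; 2025a; 2025b) analyze directional convergence, the first escape, and dynamics near sparse saddles of homogeneous networks. Our Lemmas 2–4 follow this approach, and also track the inactive weights through each escape so that the argument can be iterated. Yarotsky et al. (2026) determine the complete limiting trajectory of tensor factorization for fully observed diagonal targets. These works do not give an exponential lower bound on the rank of the selected solution.

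The idea that simple features make more complex ones learnable is the staircase principle of Abbe et al. (2021; 2023). Here the staircase is placed in the measurements and leads away from the target. Furman et al. (2026) exhibit high-order saddles in tree tensor networks and discuss the link between balancedness and minimum norm, a form of which we use. Codes are a known source of tensors with uniform marginals (Goyeneche and Życzkowski, 2014).

## 6 Summary

Learning local components one at a time does not ensure low rank or locality. Under an arbitrarily good RIP, it can turn one nearest-neighbor interaction into exponential separation ranks throughout the network.

The result is a worst-case statement. The measurements are general linear functionals, and their coefficients depend on the widths, the initialization law and the failure probability. We do not quantify how small $\alpha$ must be. For $P=3$ the rank gap is unbounded but not exponential. Binary trees and tensor completion are not covered.

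## Appendix A Deferred Proofs

### A.1 Additional Notation and Standard Facts

The letters $c,C$ denote positive constants independent of $\alpha$. We use four standard facts.

**(F1) Conservation.** Differences of squared norms within a local component are conserved (Razin et al., 2022, Lemma 2). A nonzero component cannot vanish entirely in finite time, since the set where it vanishes is invariant.

**(F2) Convergence.** A bounded trajectory of an analytic gradient flow, in Euclidean space or on a sphere, converges to a critical point. A trajectory starting sufficiently close to a local minimizer stays arbitrarily close to it, and converges to a point of the same value. Both statements follow from the Łojasiewicz inequality (see Absil and Kurdyka, 2006).

**(F3) Strict saddles.** For smooth gradient ascent on a sphere, call a critical point a *strict saddle* if its Hessian has a positive eigenvalue. The initial points converging to strict saddles form a null set (see Bah et al., 2022).

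**(F4) Rescaling.** A *rescaling* multiplies each non-root column $(\mu,r)$ by some $\lambda_{\mu,r}>0$, and divides each interior row $(\nu,r)$ by $\prod_{\mu\in C(\nu)}\lambda_{\mu,r}$. It multiplies $U_{\mu,r}$ by $\lambda_{\mu,r}$ and preserves $H$. In the logarithms of the moduli of the nonzero weights, the rescalings of a point form an affine space. On this space $\|\theta\|^2$ is strictly convex, and its critical points are exactly the balanced points. Hence a balanced point is the unique point of least norm among its rescalings.

Relabeling the components at a node, or negating two vectors of a component, is an orthogonal map that preserves $H$. Statements about particular weights below also apply to their images under these *discrete symmetries*.

We always take the coefficients small enough that $\|S\|\le1/3$ and $\kappa\le1$. For $X=X_0+aZ$, equation (1) gives
$$
\mathcal L(X)=\tfrac12\|X_0-\Psi\|^2+\tfrac12(\kappa a-\tfrac12)^2, \tag{2}
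$$
$$
G:=-\nabla\mathcal L(X)=\Psi-X_0+\kappa(\tfrac12-\kappa a)Z+gE_*,\qquad g=2\langle\Psi-X_0,S\rangle+\tfrac12-\kappa a. \tag{3}
$$
In particular, $\mathcal L(E)<1/2$.

### A.2 Useful Lemmas

#### A.2.1 Passing a Saddle

This part applies to any mode tree whose interior nodes all have $P\ge3$ children, and any sensing loss.

Declare some components *active*: either none, or at least one at each interior node. Write $\theta=(x,y)$, where $y$ contains the entries belonging to at least one inactive component. Set $k=|\mathcal T|$ in the first case and $k=P+1$ in the second.

A monomial of $H$ selects one component at each interior node, and contains $P+1$ entries of each selected component. Therefore
$$
\phi(x,y)=f(x)-V(x,y)+(\text{terms of degree greater than }k\text{ in }y).
$$
Here $V$ is the inner product of $-\nabla\mathcal L(H(x,0))$ with the part of $H$ of degree $k$ in $y$. In the second case, this part consists of the monomials selecting exactly one inactive component. In both cases, $V$ has degree at most one in each coordinate of $y$.

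Call $x^*$ *stable* if, near $x^*$, we have $f=f(x^*)+\frac12\|\chi\|^2$ for a smooth submersion $\chi$ with $\chi(x^*)=0$. This is vacuous when nothing is active. By the Morse–Bott lemma, a critical point of $f$ is stable if its Hessian is positive definite transversally to its rescalings.

**Lemma 2.** *Let $V\ne0$ be a form of degree $k\ge3$ with degree at most one in each coordinate.*

*(a) For almost every initial point, the solution of $\dot y=\nabla V(y)$ blows up in finite time. Its direction converges to a critical point of $V$ on the sphere that has positive value and is not a strict saddle.*

*(b) Suppose some orthonormal coordinate system contains disjoint blocks $y_i$ such that $V=\sum_iV_i$, where $V_i$ is homogeneous of degree $p\ge3$ in $y_i$ and independent of the other blocks. Then at such a critical point only one block is nonzero.*

*Proof.* (a) Along the flow, $V$ is nondecreasing and $\frac d{dt}\|y\|^2=2kV$. Let $K$ be the set of points in a closed ball around the origin from which $V$ never becomes positive. It is compact and forward invariant. Since $\Delta V=0$, the time-one map $\Gamma$ preserves volume. Thus $\Gamma(K)$ has full measure in $K$, and $\int_KV\circ\Gamma=\int_KV$. It follows that $\nabla V=0$ almost everywhere on $K$, so $K$ is null.

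Write $y=\rho u$ with $\|u\|=1$. Then
$$\dot\rho=kV(u)\rho^{k-1},\qquad \dot u=\rho^{k-2}\operatorname{grad}V(u).$$
Once $V(u)>0$, it remains bounded below, so $\rho$ blows up in finite time. Moreover $\int\rho^{k-2}dt=\infty$, because $\frac d{dt}\log\rho\le C\rho^{k-2}$. Thus $u$ traverses an entire trajectory of spherical gradient ascent. Apply (F2) and (F3).

(b) At the critical point, $\nabla V=\lambda y$ with $\lambda=kV>0$, so $pV_i=\lambda\|y_i\|^2$. If two blocks are nonzero, choose a nonzero $\xi=\xi_1y_1+\xi_2y_2$ tangent to the sphere. The spherical Hessian along $\xi$ is
$$p(p-1)\sum_iV_i\xi_i^2-\lambda\|\xi\|^2=(p-2)\lambda\|\xi\|^2>0. \qquad ∎$$

Now enlarge the active set and write $y=(z,v)$, where $z$ becomes active and $v$ stays inactive. Every monomial of $\phi$ containing $v$ has degree at least three in $v$. An *exit* from $x^*$ is a unit vector $d$, supported on $z$, that is a nondegenerate local maximum of $V=V(x^*,\cdot)$ on the sphere, with $V(d)>0$. Its *basin* is the set of points whose direction converges to $d$ under $\dot y=\nabla V$.

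**Lemma 3.** *The basin of an exit is open. On it, $v$ has a limit $Y(y(0))$ at the blow-up time, and $Y$ is a $C^1$ submersion. Suppose also that $V_i\to V$ are forms of the same kind with the same exit, and that $y_i$ tends to a point $y$ of the basin. Then $y_i$ is eventually in the basin for $V_i$, and $Y_i(y_i)\to Y(y)$.*

*Proof.* Start at a unit vector $u_0$ near $d$, with $v$-part $v_0$. In the time $s=\log\rho$,
$$
\frac{du}{ds}=\frac1k\operatorname{grad}\log V(u),\qquad \frac{dv}{ds}=e^sQ(u),\qquad Q=\frac{\nabla_vV}{kV}.
$$
The first equation contracts a neighborhood of $d$ at a rate $c>0$. The degree condition gives $\|Q(u)\|\le Ce^{-2s}\|v\|^2$ and $\|DQ(u)\|\le Ce^{-s}\|v\|$. For small $v_0$ we obtain $\|v(s)\|\le2\|v_0\|$, and
$$Y(u_0)=v_0+\int_0^\infty e^sQ(u(s))\,ds .$$
The derivative of the integrand in $u_0$ is $O(\|v_0\|e^{-cs})$. So $Y$ is $C^1$, and its derivative is within $O(\|v_0\|)$ of the projection onto $v$. It is therefore surjective near $d$.

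Homogeneity and the finite-time flow extend these conclusions to the basin. The estimates are uniform for nearby forms, which gives the last claim. ∎

Say that gradient flow *reaches* $(x^*,y^*)$ if there are times $t_\alpha$ with $x(t_\alpha)\to x^*$ and $y(t_\alpha)/\alpha\to y^*$ as $\alpha\to0$.

**Lemma 4.** *Let $x^*$ be stable, let $d$ be an exit, and fix a sufficiently small $\rho_1>0$.*

*(a) The trajectory from $(x^*,\zeta d)$ first meets $\|y\|=\rho_1$ at a point that converges, as $\zeta\downarrow0$, to a non-critical point $\theta_d$. Entries that are nonzero in $x^*$ or $d$ have the same sign in $\theta_d$. Also $\phi(\theta_d)\le f(x^*)$, and $\theta_d$ is balanced if $x^*$ is.*

*(b) Suppose the trajectory from $\theta_d$ converges, and let $x^{**}$ be its limit in the enlarged active coordinates. If gradient flow reaches $(x^*,y^*)$ with $y^*$ in the basin of $d$, then it reaches $(x^{**},Y(y^*))$.*

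*Proof.* Write $y=\rho u$. Near $(x^*,0)$, stability gives
$$
\|\dot x\|\le C(\|\chi\|+\rho^k),\qquad \tfrac d{dt}\|\chi\|\le-c\|\chi\|+C\rho^k. \tag{4}
$$
Set $C_0=2C/c$ with these constants. Call a point *$\zeta$-ready* if $\|x-x^*\|$, $\|u-d\|$ and $\rho$ are at most $\zeta$, and $\|\chi\|\le C_0\rho^k$.

*Escape from a ready point.* Near $(x,u,\rho)=(x^*,d,0)$, we have $\dot\rho=\rho^{k-1}\Lambda$, where $\Lambda=kV(x,u)+O(\rho)\ge c$. As $\rho$ increases, (4) preserves $\|\chi\|\le C_0\rho^k$. In the time $s=\log\rho$,
$$
\frac{dx}{ds}=\rho^{2-k}\,\frac{-\nabla f(x)+\rho^kM_1}{\Lambda}=O(\rho^2),\qquad \frac{du}{ds}=M_2 .
$$
Here $\Lambda,M_1,M_2$ are smooth in $(x,u,\rho)$, and $M_2(x^*,\cdot,0)$ is the contracting field of Lemma 3. Hence $\|x-x^*\|\le\zeta+C\rho^2$ and $\|u-d\|\le C(\zeta+\rho)$. These bounds keep the trajectory in the neighborhood until $\rho=\rho_1$.

Compare two such trajectories at equal radii, with differences $\Delta x$ and $\Delta u$. Since $\nabla f=D\chi^\top\chi$, Taylor expansion of $\chi$ gives
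$$
\langle\nabla f(x)-\nabla f(\tilde x),\Delta x\rangle\ge\|\chi-\tilde\chi\|^2-C(\|\chi\|+\|\tilde\chi\|)\|\Delta x\|^2\ge-C\rho^k\|\Delta x\|^2 .
$$
Together with $\|\nabla f\|=O(\rho^k)$, this yields
$$
\tfrac d{ds}\|\Delta x\|\le C\rho^2(\|\Delta x\|+\|\Delta u\|),\qquad \tfrac d{ds}\|\Delta u\|\le-c\|\Delta u\|+C\|\Delta x\| .
$$
At radius $\zeta$ both differences are $O(\zeta)$. The second inequality gives $\sup\|\Delta u\|\le C(\zeta+\sup\|\Delta x\|)$. The first then gives $\sup\|\Delta x\|\le C\zeta+C\rho_1^2\sup\|\Delta x\|$. For small $\rho_1$, both differences remain $O(\zeta)$.

Thus all $\zeta$-ready trajectories meet radius $\rho_1$ within $O(\zeta)$ of one point $\theta_d$. Since $(x^*,\zeta d)$ is $\zeta$-ready, (a) follows from these bounds, monotonicity of $\phi$, and (F1).

*The plateau.* Start at $t_\alpha$. While $y=O(\alpha)$, (4) shows that $x$ moves by $o(1)$ during any time of order $\alpha^{2-k}$. Hence $y(t_\alpha+\tau\alpha^{2-k})/\alpha$ converges to the solution of $\dot y=\nabla V$ from $y^*$, uniformly on compact intervals before blow-up.

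Close to blow-up, that solution's norm is its running maximum. So (4) gives $\|\chi\|\le C_0\rho^k$ there for small $\alpha$. Letting $\tau$ approach the blow-up time slowly enough, we obtain an $o(1)$-ready point of radius $\rho_0$, with $\rho_0/\alpha\to\infty$ and $v/\alpha\to Y(y^*)$.

*The inactive weights.* During escape, $\|\dot v\|\le C\rho^{k-3}\|v\|^2$, and so $\|dv/d\rho\|\le C\|v\|^2/\rho^2$. Thus $v$ changes by $O(\alpha^2/\rho_0)=o(\alpha)$ before the trajectory comes within $o(1)$ of $\theta_d$. During any further bounded time, the trajectory follows that of $\theta_d$, and $v$ changes by $O(\alpha^2)$. Letting this time grow slowly proves (b). ∎

#### A.2.2 The Saddles of the Sensing Problem

A *stage* $\mathcal F$ consists of the words in batches $1,\dots,j-1$ and a subset of batch $j$. Let $\nu^*$ be the node of batch $j$. Activate a *main* component, numbered $0$, at each interior node. Also activate one component for each $B\in\mathcal F$, at the node of $B$, and index it by $B$.

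A node is *quiet* if it is neither $\nu^*$ nor an ancestor of $\nu^*$. Every interior node has at least two quiet children. All children of $\nu^*$, and of any node carrying a word of $\mathcal F$, are quiet.

For a leaf symbol $A$, set $\pi_A=A$. For $A=(B_0-B_1)/\sqrt2$, let $\pi_A$ have entries $1/\sqrt2$ and $-1/\sqrt2$ in rows $B_0$ and $B_1$, and zeros elsewhere. A word with factor $A$ is said to *use* $B_0$ and $B_1$.

Let $\mathcal E$ be the subspace on which the inactive weights vanish and the following hold.

- **(E1)** At every leaf, column $0$ is a multiple of $e_0$.
- **(E2)** For $B\in\mathcal F$, column $B$ at each child is a multiple of $\pi_A$, where $A$ is the corresponding factor of $B$.
- **(E3)** If $\mu$ is a quiet interior node of level $\ell$, then for words $B$ at or below $\mu$, the multiples in (E2) and the entries $W_{B,0}$ do not depend on bit $\ell$.

The *coordinates* of $\mathcal E$ are these multiples and the active entries of the interior columns $0$. A point is *positive* if all its coordinates are positive. Write $\Phi_\nu=U_{\nu,0}$.

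Induction from the leaves shows that, on $\mathcal E$, $F_{\nu,B}$ is a multiple of $B$ and each $U_{\mu,B}$ is a multiple of the corresponding symbol. Indeed, (E3) gives the two words forming a symbol equal multiples. For quiet $\mu$, $\Phi_\mu$ is orthogonal to the symbols at $\mu$, because it is fixed by $\sigma_\mu$ or is a multiple of $e_0$. Consequently:

**(O)** Two distinct active features at an interior node have orthogonal factors in at least three positions. So do an active feature at $\nu^*$ and a word at $\nu^*$ outside $\mathcal F$.

To compute gradients on $\mathcal E$, we may drop $gE_*$ from (3). This is because $E_*$ has two factors $e_*$, while all leaf columns are orthogonal to $e_*$. Let $G_{[N],0}=G-gE_*$. For $\mu\in C(\nu)$, let $G_{\mu,r}$ be the contraction of
$$K_{\nu,r}=\sum_{r'}W^{(\nu)}_{r,r'}G_{\nu,r'}$$
with the tensors $U_{\mu',r}$ at the other children $\mu'$. The chain rule gives
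$$
\dot W^{(\nu)}_{r,r'}=\langle G_{\nu,r'},F_{\nu,r}\rangle. \tag{5}
$$

**Lemma 5.** *The subspace $\mathcal E$ is invariant under gradient flow.*

*Proof.* Set $\mathcal D_\nu=\operatorname{span}(e_0)$ at leaves, and otherwise
$$\mathcal D_\nu=\operatorname{span}(\text{words at }\nu)+\bigotimes_{\mu\in C(\nu)}\mathcal D^\circ_\mu .$$
Here $\mathcal D_\mu^\circ$ is the part of $\mathcal D_\mu$ orthogonal to the symbols if $\mu$ is quiet, and is $\mathcal D_\mu$ otherwise. We have $\Psi_\mu,\Phi_\mu\in\mathcal D_\mu^\circ$, so $G_{[N],0}\in\mathcal D_{[N]}$.

We claim that $G_{\mu,0}\in\mathcal D_\mu$, and that $G_{\mu,B}$ is a multiple of the factor of $B$ at $\mu$. Suppose the claim holds at the parent $\nu$, so that $K_{\nu,r}\in\mathcal D_\nu$. For $r=0$, contraction annihilates every word, since one of the other children is quiet. For $r=B$, it annihilates $\bigotimes\mathcal D^\circ_\mu$ and every word except $B$. This proves the claim.

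By (5), the velocity satisfies (E1) and (E2), and vanishes on the inactive weights.

For (E3), choose a quiet sibling $\mu'$ of $\mu$. The map $\sigma_\mu\sigma_{\mu'}$ negates two factors of each word at their parent, so it fixes the words there and above. It therefore fixes $E,E_*,S,Z$ and preserves the loss. It is realized on the weights by permuting the leaf rows and word components in the two subtrees, and negating the word columns of $W^{(\mu)}$ and $W^{(\mu')}$.

This is an orthogonal symmetry of $\phi$, so its fixed space is invariant. On weights satisfying (E1) and (E2), being fixed is exactly (E3) for $\mu$ and $\mu'$. ∎

Assume from now on that $\eta_1,\dots,\eta_j>0$. If $\mathcal F$ contains $i$ root words, put
$$h_i=\frac{\kappa\sqrt m}{2\,(m-(1-\kappa^2)i)} .$$
Let $x^\circ_{\mathcal F}\in\mathcal E$ have $W_{B,0}=\eta_B$ for non-root words, $W_{B,0}=h_i$ for root words, and all other coordinates equal to one.

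**Lemma 6.** *(a) The point $x^\circ_{\mathcal F}$ has a balanced rescaling $x_{\mathcal F}\in\mathcal E$, which is a critical point of $\phi$.*

*(b) If $\kappa>0$, every trajectory starting at a positive balanced point of $\mathcal E$ with loss below $1/2$ converges to $x_{\mathcal F}$. For $\mathcal F=\emptyset$, the loss condition is unnecessary.*

*Proof.* Consider a point of $\mathcal E$ where the multiples in (E1) and all entries $W_{0,0}$ are positive. For non-root $\nu$, $\Phi_\nu$ is a positive multiple of a tensor $\hat\Phi_\nu$, where $\hat\Phi_\nu=e_0$ at leaves and
$$
\hat\Phi_\nu=\bigotimes_{\mu\in C(\nu)}\hat\Phi_\mu+\sum_{B\text{ at }\nu}t_BB,\qquad H=t_0\bigotimes_{\mu\in C([N])}\hat\Phi_\mu+\sum_{B\text{ at }[N]}t_BB .
$$
Row $0$ of an interior matrix has only one nonzero entry, and contraction along main components annihilates words. Hence, for non-root $\nu$,
$$
G_{\nu,0}=a_\nu\Psi_\nu-b_\nu\hat\Phi_\nu,\qquad b_\nu>0,\qquad \frac{a_\nu}{b_\nu}=\frac1{t_0}\prod_\mu\frac{\langle\Psi_\mu,\hat\Phi_\mu\rangle}{\|\hat\Phi_\mu\|^2}. \tag{6}
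$$
The product is over the siblings of $\nu$ and of its ancestors. For a root word $B$, (3) gives
$$
\langle G,B\rangle=\frac{(1-\kappa^2)a+\kappa/2}{\sqrt m}-t_B,\qquad a=\frac1{\sqrt m}\sum_{B'\text{ at }[N]}t_{B'}. \tag{7}
$$
Call $\hat\Phi_\nu$ *truncated* if every $t_B$ in its subtree equals $0$ or $\eta_B$. In that case, orthogonality and induction give $\langle\Psi_\nu,\hat\Phi_\nu\rangle=\|\hat\Phi_\nu\|^2$.

(a) Every nonzero weight of $x^\circ_{\mathcal F}$ occurs in a nonzero monomial of $H$, and monomials are unchanged by rescaling. On rescalings of bounded norm, these weights are therefore bounded away from zero. So a rescaling of least norm exists. By (F4) it is balanced and unique, and uniqueness makes it inherit (E3).

At this point $t_0=1$ and every $\hat\Phi_\nu$ is truncated. By (3), (6) and (7), each $G_{\nu,0}$ is orthogonal to all active features, and vanishes at leaves. The tensor $G_{\mu,B}$ is proportional to $\langle K_{\nu,B},B\rangle$, so it vanishes by induction from the root. Thus the gradient is zero.

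(b) If $\mathcal F=\emptyset$, all coordinates are equal, $H=t_0E$, and the loss is $\frac12(t_0-1)^2$ plus a constant. The claim follows.

In general, the trajectory remains balanced. By (F1), any coordinate that alone determines a vector of a component remains positive. This covers the multiples in (E1) and (E2), the entries $W_{0,0}$, and $W_{B,0}$ whenever no word of $\mathcal F$ uses $B$.

*The trajectory is bounded.* At any time, rescale all active non-root $U_{\mu,r}$ to unit norm. By (O), the active features become orthonormal. Each active non-root column then has norm one, and the root column has norm $\|H\|$, which is bounded by (2). By (F4), the balanced weights have no larger norm. The trajectory therefore converges to a critical point.

*Identifying the limit.* Since the loss is below $1/2$, (2) shows that $\langle H,E\rangle\ne0$ at the limit. So (6) and (7) apply there. Let $\mathcal F'$ be the set of words whose components are nonzero at the limit. By balancedness, $\mathcal F'$ contains every word used by one of its members. Hence $F_{\nu,B}\ne0$ for $B\in\mathcal F'$, while $t_B=0$ for other words.

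Proceed upwards, assuming that the children of a non-root node $\nu$ are truncated. Criticality in $W^{(\nu)}_{0,0}$ gives $a_\nu=b_\nu$. Criticality in $W^{(\nu)}_{B,0}$ then gives $t_B=\eta_B$ for $B\in\mathcal F'$, so $\hat\Phi_\nu$ is truncated too. At the root we similarly get $t_0=1$. Equation (7) gives $t_B=h_{i'}$ for the $i'$ root words in $\mathcal F'$.

It follows that, for every $B\in\mathcal F\setminus\mathcal F'$, the limit of $\langle G_{\nu,0},B\rangle$ is $b_\nu\eta_B$ or $h_{i'}$. Both are positive. If such words exist, choose one of highest level. No word of $\mathcal F$ uses it, so $W_{B,0}$ stays positive. Its feature is a positive multiple of $B$ along the trajectory, so (5) makes $W_{B,0}$ eventually increasing. This contradicts $W_{B,0}\to0$.

Thus $\mathcal F'=\mathcal F$. Rescaling each $U_{\mu,B}$ to its symbol and each $\Phi_\mu$ to $\hat\Phi_\mu$ turns the limit into $x^\circ_{\mathcal F}$. The limit is balanced, so it equals $x_{\mathcal F}$. ∎

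The point $x_{\mathcal F}$ does not depend on the coefficients of batches disjoint from $\mathcal F$. It is also the same whether $\mathcal F$ is regarded as ending one batch or beginning the next.

We now define the *intended directions*, up to discrete symmetries. At the origin, the intended direction is the unit vector with equal positive coordinates in the subspace $\mathcal E$ of the empty stage. At $x_{\mathcal F}$, choose a missing word $B$ of batch $j$ and an inactive component at $\nu^*$. Our assumption on the widths ensures that such a component exists. The intended direction gives equal positive values to the $P+1$ new coordinates of the stage $\mathcal F\cup\{B\}$.

These directions are critical for $V$ on the sphere, whatever the later coefficients are. Indeed, Lemma 5 places $\nabla V$ in the span of the new coordinates. On that span, $V$ is a multiple of their product.

**Lemma 7.** *Consider either the origin with all coefficients zero, or a point $x_{\mathcal F}$ with batch $j$ incomplete and all coefficients after $\eta_j$ zero. This point is stable, its intended directions are exits, and their basins together have full measure.*

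*Proof.* *The origin.* Here $G=E+\frac12E_*$. Apply Lemma 2(b) at each node, with its components as blocks. Almost every limiting direction has one nonzero component per node. On the corresponding subspace, with leaf columns $w_n$,
$$
V=\prod_{\nu\text{ interior}}W^{(\nu)}_{0,0}\ \prod_{n\ne P,P+1}\langle e_0,w_n\rangle\ \cdot\ w_P^\top\big(e_0e_0^\top+\tfrac12e_*e_*^\top\big)w_{P+1}.
$$
At a critical point of positive value, all factors' weight vectors have equal norms, the other leaf columns are parallel to $e_0$, and $(w_P,w_{P+1})$ is a singular pair of the displayed matrix. The singular value $1/2$ gives a strict saddle. The simple top singular value gives a nondegenerate maximum, also on the whole sphere, since the remaining weights enter in degree at least three. Discrete symmetries move all negative signs to the root, where they cancel. This proves the first case.

*The residual at $x_{\mathcal F}$.* By (3) and (7),
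$$
G=\gamma\sum_{B\text{ missing from batch }j}B\otimes\Xi+gE_* .
$$
For a non-root batch, $\gamma=\eta_j$, and $\Xi$ is the product of $\Psi_\mu$ over the siblings of $\nu^*$ and of its ancestors. For the root batch, $\gamma=h_i$ and $\Xi=1$.

We have $0\le\kappa a\le1/2$. Truncation gives
$$\big\|\Psi-\textstyle\bigotimes_\mu\hat\Phi_\mu\big\|^2\le\|\Psi\|^2-1=\|S\|^2 .$$
Root words are orthogonal to $S$, so $|g|\le\frac12+2\|S\|^2<1$.

*Stability.* For a variation $\xi$ of the active weights, put $X=DH[\xi]$. Then
$$
D^2f[\xi,\xi]=\|\mathcal AX\|^2-\langle G,D^2H[\xi,\xi]\rangle .
$$
By (O), $\langle B\otimes\Xi,H(x_{\mathcal F}+\xi)\rangle=O(\|\xi\|^3)$ for missing $B$. So only $gE_*$ contributes to the second term.

Decompose $X=X'+\sum_nX_n$, where $X'$ has no index $*$, and $X_n$ has that index only in mode $n$. If $j<J$, then $X\perp Z$, because every term of $X$ retains a factor $\Phi_\mu$ at a quiet child of the root. If $j=J$, then $\kappa>0$. In both cases,
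$$\|\mathcal AX\|^2\ge c\|X'\|^2+\sum_n\|X_n\|^2 .$$

An unperturbed leaf with index $0$ forces a monomial to select the main component at its parent, and at all higher ancestors. Since $\langle H,E\rangle=1$, this gives
$$\langle E_*,D^2H[\xi,\xi]\rangle=2u_Pu_{P+1},\qquad u_n=\xi^{(\{n\})}_{*,0}\big/W^{(\{n\})}_{0,0}.$$
For the same reason, $u_n$ is an entry of $X_n$. As $|g|<1$, we conclude that $D^2f[\xi,\xi]\ge c\|X\|^2$.

It remains to show that $X=0$ only for infinitesimal rescalings. Write $\partial$ for variation along $\xi$. Suppose $\partial\Phi_\nu$ is parallel to $\Phi_\nu$, as holds at the root. In
$$\Phi_\nu=\sum_rW^{(\nu)}_{r,0}F_{\nu,r},$$
all active coefficients are nonzero. By (O), the tangent spaces to the rank one tensors at these features are mutually orthogonal. Hence each $\partial F_{\nu,r}$ is parallel to $F_{\nu,r}$. This forces $\partial U_{\mu,r}=\lambda_{\mu,r}U_{\mu,r}$ at every child, for some scalars $\lambda_{\mu,r}$. In particular, the argument continues down the tree.

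Independence of the active features now gives
$$\partial W^{(\nu)}_{r,r'}=\Big(\lambda_{\nu,r'}-\sum_{\mu\in C(\nu)}\lambda_{\mu,r}\Big)W^{(\nu)}_{r,r'},\qquad\lambda_{[N],0}=0 .$$
This is an infinitesimal rescaling, so $x_{\mathcal F}$ is stable.

*Exits.* The term $gE_*$ contributes nothing to $V$: one inactive component cannot supply the index $*$ in both modes $P$ and $P+1$, since they have different parents.

An inactive component away from $\nu^*$ also contributes nothing. The terms it produces contain an active feature of $\nu^*$ with at most one factor replaced. By (O), these are orthogonal to the missing words.

At the parent of $\nu^*$, if there is one, only the main component is active. Therefore
$$
V=\sum_{r\text{ inactive at }\nu^*}\ \sum_{B\text{ missing}}\gamma_B\,W^{(\nu^*)}_{r,0}\prod_{\mu\in C(\nu^*)}\big\langle\pi_{A_\mu(B)},W^{(\mu)}_{:,r}\big\rangle ,
$$
where $\gamma_B>0$ and $A_\mu(B)$ is the factor of $B$ at $\mu$. Within a batch, the vectors $\pi_{A_\mu(B)}$ are orthonormal for each $\mu$.

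Apply Lemma 2(b), taking the $P$ inner products of each pair $(r,B)$ as a block. At almost every limiting direction only one block is nonzero. Criticality makes the $P+1$ factors of its monomial equal in modulus, with positive product, and makes all other coordinates zero. These are the intended directions. Near each of them, $V$ agrees with that monomial to second order, so they are nondegenerate maxima. ∎

### A.3 Proof of Lemma 1

We claim that at every node of level $\ell<L$,
$$
[\![Z;\nu]\!][\![Z;\nu]\!]^\top=\frac1{m_\ell}\sum_{A\text{ at }\nu}AA^\top .
$$
This is immediate at the children of the root. Taking the partial trace of $A_{\omega,\beta}A_{\omega,\beta}^\top$ over all children except the $i$th gives
$$\tfrac12\sum_{b\in\{0,1\}}A_{\omega_i,b\beta}A_{\omega_i,b\beta}^\top .$$
Since $\omega_i$ is uniform over the code, averaging proves the claim one level lower.

Thus $Z$ has the singular values required in item 4. As the coefficients tend to zero, $T/\|T\|\to Z$ and $\|T-W^*\|\to\infty$.

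If $X$ has rank at most $\delta m_\ell/2$ at a node of level $\ell$, then $a^2=\langle X,Z\rangle^2\le\frac\delta2\|X\|^2$. By (1),
$$
\|\mathcal AX-(X_0+bZ)\|\le(2\|S\|+\kappa)\|X\|,\qquad\|X_0+bZ\|^2=\|X\|^2-a^2 .
$$
This gives item 1 for small coefficients.

Every other solution is $W^*+s(T-W^*)$ with $s\ne0$. Given $\nu$, choose a child of the root disjoint from $\nu$, and project its modes onto the span of its symbols. This cannot increase the rank at $\nu$. It annihilates $E$, $E_*$ and $\Psi$, leaving $sZ/(2\kappa)$. Item 2 follows. ∎

### A.4 Proof of Theorem 1

Define a *limiting process* that starts at the origin with $y=\Theta$. If $y$ lies in the basin of an intended direction that is an exit, move to the corresponding next stage and replace $y$ by $Y(y)$. Otherwise the process fails. There are finitely many possible sequences of steps.

We choose $\eta_1,\eta_2,\dots$ in order, all small enough for Lemma 1. After choosing $\eta_j$, and with later coefficients set to zero, we maintain two properties:

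- Every state preceding the completion of batch $j$ is stable, and its intended directions are exits.
- The process completes batch $j$ with probability greater than $1-\varepsilon$.

For $j=0$, completion means arriving at $x_\emptyset$. Both properties then follow from Lemma 7.

Suppose they hold for $j-1$, and increase $\eta_j$ from zero. The earlier points $x_{\mathcal F}$ do not move, and remain critical by Lemma 6. Their intended directions also do not move, and remain critical on the sphere. Stability and nondegeneracy therefore persist for small $\eta_j$.

By Lemma 3, every $\Theta$ that previously completed batch $j-1$ still does so when $\eta_j$ is sufficiently small. By Fatou's lemma, we can fix $\eta_j>0$ so that this event retains probability greater than $1-\varepsilon$.

Lemma 7 now applies at every step of batch $j$. Along each sequence of steps, the current $y$ is obtained from $\Theta$ by a composition of $C^1$ submersions. Such maps pull null sets back to null sets. Since $\Theta$ has a density, batch $j$ is completed almost surely once it is entered. This closes the induction.

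Fix the resulting positive coefficients, and a $\Theta$ for which the process completes all batches. At each step, Lemmas 4(a) and 5 show that $\theta_d$ is a positive balanced point of the next subspace $\mathcal E$. After the first step, its loss is at most $\mathcal L(E)<1/2$. By Lemma 6(b), its trajectory converges to the next $x_{\mathcal F}$.

Lemma 4(b) therefore shows that gradient flow reaches every state of the limiting process. The final state has end tensor $T$ and zero loss. By (F2), for small $\alpha$ the flow converges to a point of zero loss within $o(1)$ of that state. This proves item 3, and Lemma 1 gives the other items. ∎

### A.5 Proof of Proposition 1

In the second factorization, activate the main components and one further component at the common parent of modes $P$ and $P+1$. Consider the subspace where the main leaf columns are parallel to $e_0$, and the further component's columns are parallel to the corresponding factors of $E_*$. On it,
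$$
H=t_0E+bE_*,\qquad\mathcal L(H)=\tfrac12(t_0-1)^2+\tfrac12(1+4\|S\|^2)(b-\tfrac12)^2 .
$$

This subspace is invariant. Indeed, $G\in\operatorname{span}(E,E_*,S,Z)$. Every nonzero entry of $S$ or $Z$ has at least three indices outside $\{0,*\}$, so neither tensor contributes to the gradient. Since $E$ and $E_*$ differ in two modes, they contribute only along the allowed coordinates. The smaller subspace where the further component vanishes is invariant too.

First set all coefficients to zero. The analysis of the origin in Lemma 7 applies unchanged, and the first exit leads to the balanced point with $H=E$. The stability calculation of that lemma applies there, with $G=\frac12E_*$. The form $V$ is now a sum of disjoint monomials, one for each inactive component at the common parent. By Lemmas 2 and 3, the limiting process almost surely takes an exit into the subspace above.

These states and directions remain critical for nonzero coefficients. As in Appendix A.4, the process therefore takes the same two steps with probability at least $1-\varepsilon$ whenever all coefficients are sufficiently small. The choices in Theorem 1 can be made to meet this requirement.

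The trajectory from the second exit is balanced. It is bounded by the rescaling argument in Lemma 6. Its limit has loss strictly below $\mathcal L(E)<1/2$, so $t_0\ne0$ and $b\ne0$ there. All coordinates are then nonzero, and the map from them to $(t_0,b)$ is a submersion. Criticality forces $t_0=1$ and $b=1/2$. Lemma 4 and (F2) give the claimed convergence to $W^*$. ∎
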